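# When Can Flattening Wait? Quadratic Width Removes Curvature Traps from ReLU Networks with Squared Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Curvature-aware training has been motivated by a two-stage principle: fit the data first, and reduce curvature once the model is near a minimum. The second stage can find the flattest minimum only if sharp minima are joined to flat ones by paths of zero loss and non-increasing curvature. We study when such paths exist for fully connected ReLU networks with hidden biases, no output bias and squared loss. Curvature is the largest Hessian eigenvalue.

For any $n$ distinct inputs, a fixed number of outputs and any depth, we prove that width $O(n^2)$ suffices: every zero-loss point can be flattened monotonically to within any tolerance of the infimum over all widths. For two-layer networks with one output, the worst-case threshold is $n^2/2+O(n)$. Below it there are open sets of datasets on which flattening is trapped an arbitrarily large factor above the optimum. For two-layer networks, width $O(n/\varepsilon^2)$ is nevertheless enough to come within a factor $1+\varepsilon$ of the optimum if curvature may rise by that factor on the way.

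## 1. Introduction

Many training methods for domain generalization (DG) search for flat minima. Chen et al. [1] argue that this search should be postponed: training should reduce the loss while the model is far from convergence, and turn to curvature near a minimum. They express this principle through the metric

$$
\mathcal C(\theta)=\frac{\|\nabla^2 f(\theta)\|}{1+\|\nabla f(\theta)\|^2},
$$

which equals the largest Hessian eigenvalue at a minimum, and derive the algorithm MeCAM from it.

The principle rests on an assumption about the landscape. The first stage ignores curvature, so it may end at any minimum. The second stage must then be able to travel from that minimum to the flattest ones. The same issue arises for Sharpness-Aware Minimization (SAM) [2], whose small-step limit descends the top eigenvalue along the set of minima [3]. That analysis does not say whether the descent can be trapped.

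For the loss itself, spurious valleys disappear once the width is about the number $n$ of samples [10, 11]. One might expect the same for curvature. We show that its threshold is quadratic.

This paper makes three contributions.

1. **Quadratic width suffices at every depth.** For the networks of Section 3.1 and any distinct inputs, no minimum is trapped at width $O(n^2)$. From depth three on, we also obtain the optimal curvature in closed form (Theorem 3.2).
2. **Quadratic width is necessary at depth two.** With one output, there are no traps at width $\binom n2+2n$, while arbitrarily bad traps occur at every width from $n$ to $\binom n2+1$ (Theorem 3.3). For the Hessian trace, width $n+1$ already suffices.
3. **Two-layer traps are shallow at linear width.** At width $O(n/\varepsilon^2)$, a temporary increase of curvature by a factor $1+\varepsilon$ is enough to reach a nearly flattest minimum (Theorem 3.4).

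These results concern the existence of paths. We do not claim that MeCAM or SAM finds them, and we do not prove that quadratic width is necessary beyond depth two.

## 2. Related Work

### 2.1. Sharpness Minimization

Bartlett et al. [4] and Wen et al. [3] relate full-batch SAM to descent of the top Hessian eigenvalue. The closest global guarantee we know of is due to Gatmiry et al. [5]. It concerns the Hessian trace of two-layer networks with fixed output weights, suitable smooth activations and linearly independent inputs. We know of no earlier result that excludes traps of the top eigenvalue in ReLU networks or identifies the width at which they vanish.

### 2.2. Flattest Minima

Rescaling can make a ReLU network arbitrarily sharp [6]. In the other direction, the flattest minima of linear networks are characterized in [7, 8]. Wen et al. [9] show that a two-layer network with biases can minimize the Hessian trace by memorizing its data. Our inequality (4) and our use of neurons that fire on a single sample follow their idea. Here such a network must also be reached from an arbitrary deep minimum without increasing the top eigenvalue.

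### 2.3. Spurious Valleys and Sparsification

Using convexity and Carathéodory's theorem to free neurons is standard for the loss [10] and for weight decay [12, 13]. The two-layer part of Theorem 3.2 adapts that argument. For deep networks with weight decay, Jacot et al. [14] obtain a quadratic width bound from the covariances of the forward pass. Lemma 3.1 also preserves the backward pass, and does so along a continuous path.

Our lower bound exploits the tendency of eigenvalue minimization to produce multiple eigenvalues [15]. Theorem 3.4 uses the barrier function of Batson, Spielman and Srivastava [16]. Sparsification under exact linear constraints is known [17], and we include a proof of the version we need.

## 3. Methodology

### 3.1. Preliminaries

#### 3.1.1. Problem Definition

The pooled training set consists of $n$ pairs $(x_i,y_i)\in\mathbb R^d\times\mathbb R^c$ with distinct inputs. Put $N=nc$. A network of depth $L\ge2$ and hidden width $m$ computes

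$$
A_0=[x_1,\dots,x_n],\qquad U_l=W_lA_{l-1}+b_l\mathbf 1^\top,\qquad A_l=\max(U_l,0)\quad(1\le l<L),
$$

and outputs $W_LA_{L-1}$. Superscripts denote columns. The loss is

$$
f(\theta)=\frac1{2n}\sum_i\|W_LA_{L-1}^i-y_i\|^2 .
$$

A *minimum* always means a point of zero loss. Vector norms are Euclidean and matrix norms are spectral.

#### 3.1.2. Curvature at a Minimum

Index the $N$ outputs by pairs $(i,o)$. Let $\Delta_L\in\mathbb R^{c\times N}$ have column $e_o$ at position $(i,o)$. Backpropagation sets $B_l=W_{l+1}^\top\Delta_{l+1}$ and obtains $\Delta_l$ from $B_l$ by zeroing the entry $(j,(i,o))$ unless $U_l[j,i]>0$. The Gram matrix of the output gradients is

$$
K=\sum_{l=1}^LK_l,\qquad K_l[(i,o),(k,o')]=\langle\Delta_l^{io},\Delta_l^{ko'}\rangle\big(\langle A_{l-1}^i,A_{l-1}^k\rangle+\mathbb 1_{l<L}\big).\tag{1}
$$

Each $K_l$ is positive semidefinite. At a minimum with no zero pre-activation, the Hessian and $K/n$ have the same nonzero eigenvalues. The metric of [1] is then

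$$
\mathcal C(\theta)=\|K\|/n.\tag{2}
$$

We take (2) as the definition at all minima, which is the usual convention $\mathrm{ReLU}'(0)=0$.

Let $\mathcal C^*$ be the infimum of $\mathcal C$ over minima of depth $L$ and all widths. A *flattening path* is a continuous path of minima along which $\mathcal C$ does not increase. A minimum is *trapped* if, for some $\varepsilon>0$, no flattening path from it reaches $\mathcal C\le\mathcal C^*+\varepsilon$.

### 3.2. Curvature-Preserving Compression

Call a neuron *idle* if its pre-activation is nonpositive on every sample. Flattening needs idle neurons, and an arbitrary minimum need not have any.

Rescaling individual neurons of a deep network disturbs both neighboring layers. Preventing this directly imposes more constraints than there are neurons. Rotating the incoming and outgoing weights instead reduces the number of constraints to one that is independent of width and depth.

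**Lemma 3.1.** *From any parameter vector there is a continuous path, along which the training outputs and $K$ are constant, to a network with at most $(n+N)(n+N+1)$ non-idle neurons in each hidden layer.*

### 3.3. Flattening After Fitting

**Sufficiency analysis.** At quadratic width, the first stage of training cannot end in a trap.

**Theorem 3.2.** *For every dataset with distinct inputs, no minimum is trapped in either of the following cases:*

*(a) $L=2$ and $m\ge N(N+3)/2$;*

*(b) $L\ge3$ and $m\ge(n+N)(n+N+1)+4n$.*

*Moreover, for $L\ge3$,*

$$
\mathcal C^*=\frac2n\max_i\|y_i\|.\tag{3}
$$

*If curvature is measured by $\operatorname{tr}K/n$ instead, (a) holds for $m\ge N+1$.*

The proof constructs paths on which $\mathcal C$ is continuous. Suppose the starting point has no zero pre-activation, and for $L=2$ that the same holds for the minimum used as a target. Then zero pre-activations occur at only finitely many times, so the decrease does not come from the convention at the kink.

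The value (3) does not depend on the inputs and is unchanged when the labels are shuffled. The curvature attainable by a deep network therefore cannot, by itself, indicate whether the labels are learnable.

**Necessity analysis.** For $c=1$, the bound in (a) is $\binom n2+2n$. It is optimal up to the linear term.

**Theorem 3.3.** *Let $L=2$, $c=1$, $n\ge4$, $n\le m\le\binom n2+1$ and $R>1$. There are $\tau>0$ and a nonempty open set of datasets in $(\mathbb R^n\times\mathbb R)^n$, each with the following properties.*

1. *The value $\mathcal C^*$ is positive and is attained at width $m$.*
2. *There is a minimum $\theta$ with no zero pre-activation such that every path of minima from $\theta$ on which $\mathcal C\le(1+\tau)\mathcal C(\theta)$ satisfies $\mathcal C\ge R\,\mathcal C^*$ throughout.*

*If $n>8$ and $n\le m\le n^2/8$, there is also a dataset whose inputs all have the same norm and which has these properties with $R=\sqrt{n/8}$.*

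At these traps the top eigenvalue has multiplicity of order $n$. Not increasing it then imposes order $n^2$ equations, and these fix the scale of every neuron.

**Barrier analysis.** A trap can be far above the optimum, but in a two-layer network of sufficient linear width its walls are low.

**Theorem 3.4.** *Let $L=2$, $0<\varepsilon\le1$ and $m\ge10^4N/\varepsilon^2$. Let $\theta$ be a minimum of width $m$, and let $\theta'$ be a minimum of any width with $\mathcal C(\theta')\le\mathcal C(\theta)$. There is a path of minima from $\theta$, on which $\mathcal C\le(1+\varepsilon)\mathcal C(\theta)$, that ends with $\mathcal C\le(1+\varepsilon)\mathcal C(\theta')$.*

All proofs are in Supplementary Material A.

## 4. Conclusion

For the ReLU networks studied here, postponing curvature minimization creates no trap once the width is quadratic in the sample size. At depth two this order is necessary for monotone flattening. Linear width suffices there if a small temporary increase is allowed, or if the trace replaces the top eigenvalue.

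Two questions remain open: (1) whether deeper networks need quadratic width, and (2) whether a practical optimizer can follow flattening paths to the optimum.

---

# Supplementary Material

## A. Proofs

An idle neuron has zero rows in $A_l$ and $\Delta_l$. As long as it stays idle, its incoming and outgoing weights affect neither the outputs nor $K$. We can therefore *park* it by moving along a straight line to zero weights and bias $-1$. Idle neurons are parked whenever they are not in use. Reversing this move puts a parked neuron into any idle state we need.

### A.1. Proof of Lemma 3.1

Fix a hidden layer $l$. Set $P=[A_l,B_l]$ and $P'=[U_l,\Delta_l]$. Both matrices have $n+N$ columns. Denote their rows by $p_j$ and $p_j'$. The pairs $(p_jp_j^\top,p_j'p_j'^\top)$ lie in a space of dimension $(n+N)(n+N+1)$.

If more neurons than this are non-idle, their pairs satisfy a linear dependence with coefficients $x_j$. Normalize it so that $\min_jx_j=-1$, and put $x_j=0$ for idle neurons. For $t\in[0,1]$, let

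$$
\Sigma_t=\operatorname{diag}\big(\sqrt{1+tx_j}\big).
$$

Then $P^\top\Sigma_t^2P$ and $P'^\top\Sigma_t^2P'$ are constant in $t$.

We claim that there is a continuous path of orthogonal matrices with $O_0=I$ and $O_tP=\Sigma_tP$. Write $P=VT$, where $V$ has orthonormal columns and $T$ has full row rank. Constancy of the Gram matrix implies that $\Sigma_tV$ has orthonormal columns. The map $O\mapsto OV$ from the orthogonal group to the Stiefel manifold is a fiber bundle, so the path $\Sigma_tV$ lifts to the required $O_t$. In the same way we obtain $O_t'$ with $O_0'=I$ and $O_t'P'=\Sigma_tP'$.

Replace $(W_l,b_l)$ by $O_t'(W_l,b_l)$ and $W_{l+1}$ by $W_{l+1}O_t^\top$.

- In the forward pass, $U_l$ becomes $\Sigma_tU_l$, so $A_l$ becomes $\Sigma_tA_l=O_tA_l$. Hence $W_{l+1}A_l$, all later layers and $\Delta_{l+1}$ are unchanged.
- In the backward pass, $B_l$ becomes $O_tB_l=\Sigma_tB_l$. A neuron with a positive scale keeps its activation pattern, and a neuron with scale zero has a zero row in $B_l$. So $\Delta_l$ becomes $\Sigma_t\Delta_l=O_t'\Delta_l$, and $B_{l-1}$ is unchanged.

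Every inner product in (1) is thus preserved. At $t=1$ at least one more neuron is idle, and all previously idle neurons remain idle. Repeating this in every layer proves the lemma. ∎

### A.2. Proof of Theorem 3.2

#### A.2.1. Two Layers

The pair $\zeta=(\text{outputs},K)$ is a sum of contributions $\zeta_j$ from single neurons. These lie in a space of dimension $D_0=N(N+3)/2$. Multiplying all parameters of neuron $j$ by $\sqrt{s_j}$ multiplies $\zeta_j$ by $s_j$.

Let $\theta$ be the starting minimum. Let $\theta'$ be any flatter minimum, of any width, with pair $\zeta'$ and Gram matrix $K'$. The function $\|(1-t)K+tK'\|$ is convex. It is therefore non-increasing up to a minimizer $t^*\in[0,1]$, where its value is at most $\|K'\|$. It suffices to realize this segment with $m$ neurons.

Index the neurons of both networks by $j$, and consider the polyhedron

$$
\mathcal P=\Big\{(s,t):\ s\ge0,\ \ 0\le t\le t^*,\ \ \sum_js_j\zeta_j=(1-t)\zeta+t\zeta'\Big\}.
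$$

It contains a point with $t=t^*$. Starting from $\theta$, move along linear dependences among the contributions in use until those with $s_j>0$ are independent. This keeps $t=0$ and ends at a vertex of $\mathcal P$.

By the simplex method, there is a finite path of edges from this vertex to one with $t=t^*$, with $t$ strictly increasing on each edge. The contributions in use in the relative interior of such an edge are independent. Otherwise one could move in both directions along a dependence at fixed $t$, and the edge, being a face, would contain that motion.

Hence at most $D_0\le m$ neurons are in use on each edge, and each entering contribution can be assigned to an idle neuron. Choosing $\mathcal C(\theta')$ close to $\mathcal C^*$ proves (a). For the trace, replace $K$ by $\operatorname{tr}K$, so that $D_0=N+1$.

#### A.2.2. A Lower Bound on Curvature

Now let $L\ge3$. Write $h_{ji}$ for the activation of neuron $j$ of the last hidden layer on sample $i$, and $a_j\in\mathbb R^c$ for its outgoing weight. Put $q_i=\|A_{L-2}^i\|^2$. For $y_i\ne0$, put $\hat y_i=y_i/\|y_i\|$ and $w_i=e_i\otimes\hat y_i$.

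At a minimum, $\sum_jh_{ji}\langle a_j,\hat y_i\rangle=\|y_i\|$. By the AM–GM inequality,

$$
\|K\|\ \ge\ k_i:=w_i^\top(K_{L-1}+K_L)w_i=\sum_{j:\,h_{ji}>0}\big[h_{ji}^2+(1+q_i)\langle a_j,\hat y_i\rangle^2\big]\ \ge\ d_i:=2\|y_i\|\sqrt{1+q_i}.\tag{4}
$$

The last inequality is strict if some neuron active at $i$ has $\langle a_j,\hat y_i\rangle<0$. Inequality (4) gives the lower bound in (3).

Let $D$ be the block-diagonal matrix with blocks

$$
D_i=\|y_i\|\sqrt{1+q_i}\,(I+\hat y_i\hat y_i^\top),
$$

and $D_i=0$ when $y_i=0$. The top eigenvalue of a nonzero block is $d_i$, and its eigenspace is spanned by $\hat y_i$.

#### A.2.3. Probes and Cells

Choose an affine function that takes distinct positive values $z_i$ on the inputs, and order the samples so that these increase. Choose thresholds $\sigma_1<z_1<\sigma_2<\dots<\sigma_n<z_n$. The matrix $F_{ki}=(z_i-\sigma_k)_+$ is triangular and invertible.

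A *probe of amplitude $\rho$* computes $\rho F$ in $n$ neurons of layer $L-2$. For $L=3$ it does so directly. For $L\ge4$, one neuron in each earlier layer carries the value $\rho z_i$. The probe's parameters are continuous in $\rho\ge0$, and its neurons are idle at $\rho=0$. For $\rho>0$ there are vectors $g_i$, supported on the probe and proportional to $1/\rho$, with

$$
g_i^\top A_{L-2}^k=-\mathbb 1_{k\ne i}.
$$

Let $y_i\ne0$, $0<\eta<1$ and $q\ge0$. A *cell of share $t$, tuned to $q$*, consists of two neurons in the last hidden layer. Their incoming weights, biases and outgoing weights are

$$
(2hg_i,\ h,\ a)\quad\text{and}\quad(2hg_i/\eta,\ \eta h,\ -\eta a),\qquad h^2=\frac{t\|y_i\|\sqrt{1+q}}{1-\eta^2},\qquad a=\frac{h\,\hat y_i}{\sqrt{1+q}},
$$

with $h\ge0$. For $t>0$, both neurons are active at sample $i$ only, with activations $h$ and $\eta h$. Their joint output there is $(1-\eta^2)ha=ty_i$. Their contributions to $B_{L-2}$ cancel exactly.

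Put $\kappa_\eta=(1+\eta^2)/(1-\eta^2)$. A cell contributes only to the $i$th diagonal block of $K$, and that contribution is

$$
t\,\kappa_\eta\|y_i\|\sqrt{1+q}\,\Big(I+\frac{1+q_i}{1+q}\,\hat y_i\hat y_i^\top\Big).\tag{5}
$$

When $q=q_i$, this equals $t\kappa_\eta D_i$. A probe that feeds only cells receives no backward signal. A probe together with cells of share one also shows that minima exist.

#### A.2.4. The Flattening Path

Start at a minimum with $\lambda:=\|K\|>2\max_i\|y_i\|$, since otherwise there is nothing to prove. By Lemma 3.1, we may assume that each hidden layer has at least $4n$ parked neurons. Call the non-idle neurons *old*.

**Step 1: install a probe while lowering the curvature.** On the old neurons, multiply $W_{L-2}$, $b_{L-2}$, $b_{L-1}$ and $W_L$ by $\sqrt{1-t}$. Their output becomes $(1-t)y_i$. At the same time, add a probe of amplitude $\sqrt{\eta t}$ and cells of share $t$, tuned to the initial values $q_i$.

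The cells' incoming weights do not depend on $t$, and all new neurons are idle at $t=0$. This is therefore a continuous path of minima.

On old neurons, $A_{L-2}$, $A_{L-1}$, $\Delta_{L-2}$ and $\Delta_{L-1}$ scale by $\sqrt{1-t}$, while $\Delta_l$ scales by $1-t$ for $l\le L-3$. By (1) and (5), $K(t)$ is a polynomial in $t$, and

$$
K'(0)=D-K-P_0-\sum_{l\le L-3}K_l+O(\eta).\tag{6}
$$

Here $P_0\succeq0$ has entries $\langle\Delta_{L-1}^{io},\Delta_{L-1}^{ko'}\rangle\langle A_{L-2}^i,A_{L-2}^k\rangle$.

We claim that $v^\top(D-K-P_0)v<0$ for every unit top eigenvector $v$ of $K$. By (4), $\|D\|\le\lambda$, so this quantity is nonpositive. If it is zero, then

$$
v=\sum_{i\in I}v_iw_i,\qquad I=\{i:d_i=\lambda\},\qquad v^\top P_0v=0.
$$

For $i\in I$, equality holds throughout (4). Thus $Kw_i=\lambda w_i$, and $K_lw_i=0$ for $l\le L-2$. For $k\ne i$, it follows that

$$
0=(e_k\otimes\hat y_i)^\top Kw_i=\sum_{j\text{ active at }i\text{ and }k}\Big[h_{ji}h_{jk}+\langle a_j,\hat y_i\rangle^2\big(1+\langle A_{L-2}^i,A_{L-2}^k\rangle\big)\Big].
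$$

Since $L\ge3$, the entries of $A_{L-2}$ are nonnegative, so every term is positive. Hence no neuron of the last hidden layer is active at both $i$ and $k$. Consequently,

$$
v^\top P_0v=\sum_{i\in I}v_i^2\,q_i\sum_{j:\,h_{ji}>0}\langle a_j,\hat y_i\rangle^2 .
$$

For $i\in I$ we have $q_i>0$, because $d_i=\lambda>2\|y_i\|$. The inner sum is positive because $y_i\ne0$. This contradicts $v^\top P_0v=0$ and proves the claim.

Fix $\eta$ small enough that (6) is negative definite on the top eigenspace of $K$. By compactness, $K'(t)$ is negative definite on the top eigenspace of $K(t)$ for all $t$ in some interval $[0,t_0]$. The right derivative of $\|K(t)\|$ is the maximum of $v^\top K'(t)v$ over unit vectors in that eigenspace. So the curvature decreases on $[0,t_0]$, and we stop at $t_0$.

**Step 2: transfer the whole output to cells.** Let $K_l$, $q_i$, $k_i$, $d_i$ and $D$ now refer to the current network. The second neuron of each cell makes the last inequality of (4) strict. We can therefore choose $\eta'$ with $\kappa_{\eta'}d_i\le k_i$ whenever $y_i\ne0$.

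Multiply all incoming weights, biases and outgoing weights of the non-idle neurons in the last hidden layer by $\sqrt{1-t}$. Add fresh cells of share $t$ with parameter $\eta'$, tuned to $q_i$. This uses at most $2n$ further neurons and gives

$$
K(t)=(1-t)^2\sum_{l\le L-2}K_l+(1-t)(K_{L-1}+K_L)+t\,\kappa_{\eta'}D.
$$

The function $\|K(t)\|$ is convex. For each $i$ with $y_i\ne0$,

$$
\|K(t)\|\ge(1-t)k_i+t\kappa_{\eta'}d_i\ge\kappa_{\eta'}d_i.
$$

Hence $\|K(t)\|\ge\|K(1)\|$ on $[0,1]$. A convex function minimized at the right endpoint is non-increasing.

**Step 3: shrink the features.** Only cells now carry the output, so $B_{L-2}=0$. Multiply $(W_{L-2},b_{L-2})$ by a factor $r$ decreasing from one. Divide each $g_i$ by $r$, replace $\eta'$ by $r\eta'$, and retune the cells to $r^2q_i$. Then

$$
\|K\|=\kappa_{r\eta'}\max_i2\|y_i\|\sqrt{1+r^2q_i},
$$

which decreases to $2\max_i\|y_i\|$ as $r\downarrow0$. Stopping at a small positive $r$ proves (b) and (3). ∎

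### A.3. Proof of Theorem 3.3

#### A.3.1. Reduction to a Gram Matrix

Let $G$ be any positive definite $n\times n$ matrix and let $y\in\mathbb R^n$. For large $\omega$, there are linearly independent inputs in $\mathbb R^n$ with Gram matrix $\omega^2G-\mathbf 1\mathbf 1^\top$. Use the labels $y/\omega$, and write the outgoing weights as $a_j/\omega$.

Let $h_j\in\mathbb R^n$ be the activation vector of neuron $j$, and let $M_j$ be its diagonal activation mask. At a minimum,

$$
\sum_ja_jh_j=y,\qquad K=\sum_j\big(h_jh_j^\top+a_j^2M_jGM_j\big).\tag{7}
$$

By linear independence, every pre-activation vector is realizable. The AM–GM inequality gives $K_{ii}\ge2|y_i|\sqrt{G_{ii}}$, and one neuron per sample attains equality with $K$ diagonal. Hence

$$
n\,\mathcal C^*=2\max_i|y_i|\sqrt{G_{ii}},\tag{8}
$$

and this value is attained when $m\ge n$.

#### A.3.2. Construction

Split the samples into $r$ *core* samples and $p=n-r\ge3$ *ordinary* samples. For the first assertion take $r=1$. For the equal-norm assertion take $r=\lceil n/2\rceil$. Let $u$ be the normalized indicator vector of the core. Below, $i$ and $k$ range over ordinary samples.

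In both cases $p\le m-1\le\binom{p+1}2$. Choose a family $E$ of $m-1$ sets of ordinary samples, consisting of all singletons and some pairs.

Fix $0<\eta\le\min(1/4,1/p)$. Give each pair $e\in E$ the weight $s_e=\eta/p$. Give the singletons the positive weights for which $\sum_{e\ni i}s_e=\eta$. Write $s_{ik}$ for the weight of $\{i,k\}$, taken to be zero if that pair is not in $E$. Put

$$
\lambda=(1+\eta)^2,\qquad\beta=\sqrt{1-\eta^2},\qquad\mu=\frac{\beta}{1+\eta},\qquad g_0=2\eta(1+\eta).
$$

The network has the following $m$ neurons.

- Neuron $0$ is active on all samples, with $a_0=1$ and $h_0=\beta u+\eta\sum_ie_i$.
- Neuron $e\in E$ has $a_e=\sqrt{s_e}$ and $h_e=\sqrt{s_e}\,\mathbf 1_e$. Its pre-activation outside $e$ is $-1$.

The labels are its outputs, $y=\beta u+2\eta\sum_ie_i$. Define $G$ by

$$
G_{\rm core}=g_0uu^\top+g(I-uu^\top),\qquad G_{{\rm core},i}=-\eta\beta u,\qquad G_{ii}=1,\qquad G_{ik}=-\frac{\eta^2+s_{ik}}{1+s_{ik}}.
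$$

For $r=1$ the term in $g$ is absent. For $r=\lceil n/2\rceil$, take $\eta=1/r$ and $g=(r-g_0)/(r-1)$. Then $g_0\le1\le g\le\lambda$ and $G$ has unit diagonal, so the inputs have equal norms.

The matrix $G$ is positive definite. Its ordinary block has absolute off-diagonal row sums at most $p\eta^2+\eta\le1/2$, and its Schur complement in the direction $u$ is at least $g_0-2p\eta^2>0$.

Substitution in (7) shows that $K$ acts as $\lambda I$ on the span of $u$ and the $e_i$, and as $gI$ on its orthogonal complement. Thus $\|K\|=\lambda>1$. By (8), $n\mathcal C^*\le4\sqrt\eta$ when $r=1$, and $n\mathcal C^*\le2/\sqrt r$ in the equal-norm case.

#### A.3.3. Rigidity

Let $\xi=(a_j,h_j)_j$, and let $\xi^0$ be the configuration above. Call $\xi$ together with a choice of masks *admissible* if $\sum_ja_jh_j=y$ and each $h_j$ is supported in its mask. Define $K$ by (7).

**Claim.** *On a small closed ball $\mathcal B$ around $\xi^0$, every admissible configuration has $\|K\|\ge\lambda$, with equality only if $\xi=\xi^0$.*

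Put $v_i=\mu u+e_i$. Then $\lambda\|v_i\|^2=2(1+\eta)=2v_i^\top y$. Writing $\gamma_{ij}=v_i^\top M_jGM_jv_i$, we obtain

$$
v_i^\top Kv_i-\lambda\|v_i\|^2=\sum_j\big[(v_i^\top h_j)^2+\gamma_{ij}a_j^2-2a_j\,v_i^\top h_j\big].\tag{9}
$$

Suppose the mask of neuron $j$ contains $i$ and a fraction $\phi$ of the core. Since $\mu g_0=2\eta\beta$,

$$
\gamma_{ij}=1+\mu^2\phi(1-\phi)(g-g_0)\ge1,
$$

with equality when $\phi\in\{0,1\}$. Since $G$ is positive definite, $\gamma_{ij}>0$ whenever $M_jv_i\ne0$.

Near $\xi^0$, every mask contains its original support. We distinguish two cases.

*Some mask is larger than its original support.* That mask belongs to a neuron $e\in E$. There is an ordinary $i\notin e$ with $\gamma_{ie}>0$: take an added ordinary sample if there is one, and otherwise any $i\notin e$, which exists because $p\ge3$.

Evaluate the right side of (9) at $\xi^0$ with these masks. Neurons originally active at $i$ contribute $(\gamma_{ij}-1)a_j^2\ge0$. The others contribute $\gamma_{ij}a_j^2\ge0$, and neuron $e$ contributes a positive amount. There are finitely many choices of masks, so the sum stays positive on a small ball. Thus $\|K\|>\lambda$ in this case.

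*All masks are the original ones.* Then (9) equals

$$
\sum_{j\text{ active at }i}(v_i^\top h_j-a_j)^2\ge0,
$$

so $\|K\|\ge\lambda$. If equality holds, all these squares vanish and $Kv_i=\lambda v_i$ for every $i$. We now recover all parameters.

First, $u^\top Gv_i=\eta\beta$ and $a_0u^\top h_0=\beta$. Therefore

$$
\beta(1+\eta a_0^2)=u^\top Kv_i=\lambda\mu=\beta(1+\eta),
$$

which gives $a_0^2=1$. Next, for a pair $e=\{i,k\}\in E$, the identity $v_i^\top Gv_k=G_{ik}$ gives

$$
(a_0^2+a_e^2)(1+G_{ik})=v_k^\top Kv_i=\lambda\mu^2=1-\eta^2,
$$

so $a_e^2=s_e$. Finally, $\sum_{j\text{ active at }i}a_j^2=v_i^\top y=1+\eta$ determines the singleton weights.

The signs of the $a_j$ are fixed near $\xi^0$. The labels determine $h_0$ on the core, and the vanishing squares determine all remaining activations. Hence $\xi=\xi^0$, which proves the claim.

#### A.3.4. The Trap and Its Stability

The ball is compact, the admissibility conditions are closed, and there are finitely many masks. The claim therefore gives $\tau\in(0,1)$ and a neighborhood of $(G,y)$ such that, for all data in that neighborhood, admissible configurations satisfy

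$$
\|K\|\ge1\ \text{ on }\mathcal B,\qquad\|K\|\ge(1+3\tau)\lambda\ \text{ on }\partial\mathcal B.
$$

For nearby labels $y'$, replace $h_0$ by $h_0+y'-y$. After shrinking the neighborhood, this gives a minimum $\theta$ with $\xi$ in the interior of $\mathcal B$, with no zero pre-activation, and with $\|K\|\le(1+\tau)\lambda$.

The configuration $\xi$ depends continuously on the parameters, and $(1+\tau)^2<1+3\tau$. So a path of minima from $\theta$ with $\mathcal C\le(1+\tau)\mathcal C(\theta)$ stays in $\mathcal B$, where $n\mathcal C\ge1$.

For $r=1$, choose $\eta$ with $4\sqrt\eta<1/R$ and use the continuity of (8). In the equal-norm case, the ratio to $\mathcal C^*$ is at least $\sqrt r/2\ge\sqrt{n/8}$. ∎

### A.4. Proof of Theorem 3.4

**Lemma A.1.** *Let $Q_j\succeq0$ be finitely many $N\times N$ matrices with $\|\sum_jQ_j\|=1$, let $z_j\in\mathbb R^N$, and let $0<\varepsilon\le1$. There are weights $s_j\ge0$, at most $k_0=\lceil4096N/\varepsilon^2\rceil$ of them nonzero, with $\sum_js_jz_j=\sum_jz_j$ and $\|\sum_js_jQ_j\|\le1+\varepsilon$.*

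*Proof.* We remove terms repeatedly, absorbing the current weights into $Q_j$ and $z_j$. Write $Q=\sum_jQ_j$ and $\phi=2N/\varepsilon$. We maintain a number $b\le1+\varepsilon$ with

$$
Q\prec bI,\qquad\operatorname{tr}(bI-Q)^{-1}\le\phi.
$$

Initially $b=1+\varepsilon/2$.

Suppose $k>k_0$ terms remain. Put $\delta=1024\phi/k^2$ and $Y=((b+\delta)I-Q)^{-1}$. Then $\operatorname{tr}Y\le\phi-\delta\operatorname{tr}Y^2$. Since $\|Q\|\le2$, Markov's inequality gives a set $T$ of at least $k/2$ indices with

$$
\operatorname{tr}(YQ_j)\le8\phi/k,\qquad\operatorname{tr}(Y^2Q_j)\le8\operatorname{tr}(Y^2)/k.
$$

For $x\in\mathbb R^T$, put $E=\sum_jx_jQ_j$ and define the positive semidefinite quadratic form

$$
\psi(x)=\frac{\operatorname{tr}(YEYE)}{\phi}+\frac{\operatorname{tr}(Y^2EYE)}{\operatorname{tr}Y^2}.
$$

For positive semidefinite matrices, $\operatorname{tr}(AB)\le\operatorname{tr}A\operatorname{tr}B$. Hence $\psi(e_j)\le128\phi/k^2$.

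Let $\Pi$ be the orthogonal projector onto the subspace where $\sum_jx_jz_j=0$ and $\operatorname{tr}(Y^2E)=0$. Its codimension is at most $N+1\le|T|/2$, so $\sum_j\Pi_{jj}^2\ge|T|/4$. Also $\sum_j\psi(\Pi e_j)\le\sum_j\psi(e_j)$. Thus some $j$ with $\Pi_{jj}>0$ satisfies $\psi(\Pi e_j)\le512\phi\,\Pi_{jj}^2/k^2$.

Take $x=\pm\Pi e_j/\|\Pi e_j\|_\infty$, with the sign chosen so that its smallest entry is $-1$. Then $\psi(x)\le512\phi/k^2$. Multiplying the weights by $1+x_j$ keeps them nonnegative, preserves $\sum_jz_j$ and removes at least one term.

The matrix $X=Y^{1/2}EY^{1/2}$ satisfies $\|X\|^2\le512\phi^2/k^2\le1/4$. Hence $Q+E\prec(b+\delta)I$ and $(I-X)^{-1}\preceq I+X+2X^2$. It follows that

$$
\operatorname{tr}\big((b+\delta)I-Q-E\big)^{-1}\le\operatorname{tr}Y+2\operatorname{tr}(Y^2EYE)\le\phi.
$$

The invariant therefore holds with $b+\delta$ in place of $b$. The total increase of $b$ is at most $\sum_{k>k_0}1024\phi/k^2\le\varepsilon/2$. ∎

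To prove Theorem 3.4, apply the lemma, after normalization, to the neurons' contributions to $K$ and to the outputs. Do this for both $\theta$ and $\theta'$. If $K=0$, all neurons are already idle and no thinning is needed.

As in A.2.1, a weight $s_j$ is realized by scaling neuron $j$ by $\sqrt{s_j}$. Move the weights of $\theta$ linearly to their thinned values. Since $m\ge2k_0$, the idle neurons can then hold the thinned version of $\theta'$, and we move the weights linearly from the first thinned network to the second.

The outputs are constant on both segments. By convexity of the norm, the curvature stays at most $(1+\varepsilon)\mathcal C(\theta)$, and it ends at most $(1+\varepsilon)\mathcal C(\theta')$. ∎
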